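# Unconstrained Online Linear Learning in Symmetric Normed Spaces: Minimax Regret and Last-Passage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear optimization in $\mathbb R^n$ with an unconstrained player, for all norms invariant under permutations and sign changes. We show that, up to universal constants and after a short burn-in, only two adversaries matter. One runs knockout tournaments among the coordinates, and its value $\mathcal L_T(u)$ against a comparator $u$ is given by a last-passage formula. The other stays in a fixed subspace of dimension at most $\log_2(n+1)$. The matching upper bound is an efficient reduction to this subspace. For quadratically convex gradient sets, it yields one algorithm with loss at most $\epsilon$ and regret $\mathcal O\big(\mathcal L_T(u)+\|u\|\sqrt{T\log(\|u\|\sqrt T/\epsilon)}\big)$. This is optimal for comparators of every shape at once, over a wide range of scales. Finally, we show that a Normal approximation to the adversary underestimates the minimax regret by a factor $\mathcal O(\log\log n)$, and that this order is attained.

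## 1 Introduction

The regret achievable in online linear optimization depends on the geometry of the problem. Euclidean gradients call for gradient descent, bounded coordinates and sparse comparators call for exponential weights, and most other geometries have needed their own analysis. Minimax analysis offers a systematic alternative: identify the worst adversary, and design the algorithm against it.

In Hilbert spaces this program has succeeded. Building on Abernethy et al. (2008) and Streeter and McMahan (2012), McMahan and Orabona (2014) solved a large class of games in which the adversary plays either orthogonally or parallel to the sum of its past moves. With a Normal approximation, they obtained the optimal regret $\|u\|_2\sqrt{T\log(\|u\|_2\sqrt T/\epsilon)}$ for a player who may lose at most $\epsilon$.

For other norms the known answers are implicit. Srebro et al. (2011) proved that some regularizer is optimal up to logarithmic factors. Gatmiry et al. (2024) removed the logarithm, and compute such a regularizer in time $\exp(\mathcal O(n^2\log n))$. Explicit rates are known for special families, such as $\ell_p$ balls and quadratically convex comparator sets (Levy and Duchi, 2019). In the unconstrained case, Foster et al. (2017) treat smooth norms, and Cutkosky and Orabona (2018) reduce any norm to the game on its unit ball. That reduction leaves the ball game to be solved, and it charges each comparator for the hardest direction in the ball.

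In this work we consider all norms that treat the coordinates alike. In Section 3 we characterize the achievable regret bounds in terms of two adversaries. The *tournament adversary* adds independent noise to many coordinates and repeatedly discards the worse half. The *block adversary* moves about $\log_2 n$ groups of coordinates in lockstep. They play the roles of the orthogonal and parallel adversaries, and *no other strategy gains more than a constant factor*.

Section 4 proves this with an algorithm that needs only about $\log_2 n$ values of the norm. Section 5 derives explicit optimal bounds for unconstrained learning, and Section 6 determines the accuracy of the Normal approximation. Table 1 summarizes the bounds.

| | Setting | Regret | Reference |
|---|---|---|---|
| (A) | Euclidean norm | $\epsilon+U\sqrt{T\log(1+\lambda)}$ | McMahan and Orabona (2014) |
| (B) | Any norm, given regret $V$ on its ball | $\epsilon+UV+\tilde{\mathcal O}(U\sqrt T)$ | Cutkosky and Orabona (2018) |
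| (C) | Centrally symmetric sets | optimal, no formula, exponential time | Gatmiry et al. (2024) |
| (D) | Symmetric norm, all rearrangements of one $u$ | $\Theta(\mathcal L_T(u))$ | Theorem 1 |
| (E) | Symmetric norm, any symmetric comparator set | $\Theta(\max_u\mathcal L_T(u)+\text{block game})$ | Theorem 1 |
| (F) | Symmetric, quadratically convex gradients | $\Theta(\mathcal L_T(u)+U\sqrt{T\log\lambda})$ | Corollary 9 |

*Table 1: Regret bounds up to constants, with $U=\|u\|$ and $\lambda=U\sqrt T/\epsilon$. Rows (D)–(F) require $T\ge T_0$, defined in Section 3. Row (F) holds for $\log n\lesssim\lambda\le e^{\sqrt T}$. For an arbitrary set in (E), our explicit bounds determine the value only up to a factor $\sqrt{\log\log n}$.*

Several ingredients have precedents. Grouping ranks dyadically is standard for symmetric norms (e.g., Chakrabarty and Swamy, 2019). Halving adversaries appear in Ben-David et al. (2009), and last-passage recursions describe queues in series (Glynn and Whitt, 1991). We separate magnitudes from directions as Cutkosky and Orabona (2018) do, and we tune one parameter by its accumulated error as in AdaHedge (de Rooij et al., 2014).

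## 2 Notation and Problem Formulation

For $x\in\mathbb R^n$, let $x^*_1\ge\dots\ge x^*_n$ be its sorted absolute values and $\|x\|_{(m)}=\sum_{i\le m}x_i^*$. Squares of vectors are coordinatewise, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive universal constants, which we do not optimize.

A set or function is *symmetric* if it is invariant under signed permutations. We write $x\preceq y$ if $\|x\|_{(m)}\le\|y\|_{(m)}$ for all $m$. Equivalently, $x$ is a convex combination of signed permutations of $y$ (Marshall et al., 2011). Hence symmetric convex functions are monotone under $\preceq$.

Fix a symmetric convex body $\mathcal G$ and let $\|u\|=\max_{g\in\mathcal G}\langle u,g\rangle$. On round $t$ the player picks $w_t\in\mathbb R^n$ and the adversary picks $g_t\in\mathcal G$. With $\theta_t=-\sum_{s\le t}g_s$,
$$\operatorname{Regret}(u)=\sum_{t=1}^T\langle w_t,g_t\rangle+\langle u,\theta_T\rangle .$$
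A function $R:\mathbb R^n\to[0,\infty]$ is *achievable* if some algorithm always has $\operatorname{Regret}(u)\le R(u)$ for all $u$. Since regret is affine in $u$, it suffices to consider convex $R$. For a comparator set $\mathcal W$, let $V_T(\mathcal W)$ be the minimax value of $\sup_{u\in\mathcal W}\operatorname{Regret}(u)$.

**The quadratic hull.** Let $\mathcal Q=\{x: x^2\in\operatorname{conv}\{g^2:g\in\mathcal G\}\}$ and $\|u\|_{\mathcal Q}=\max_{x\in\mathcal Q}\langle u,x\rangle$. Then $\mathcal Q\supseteq\mathcal G$ is a symmetric convex body, and $x^2\preceq y^2$ with $y\in\mathcal Q$ implies $x\in\mathcal Q$. We call $\mathcal G$ *quadratically convex* if $\mathcal G=\mathcal Q$ (Donoho et al., 1990). The $\ell_q$ balls with $q\ge2$ are examples.

**The block game.** Let $K$ be the largest integer with $2^{K+1}-1\le n$, so that $n<2^{K+2}$. For each *level* $k=0,\dots,K$, let $I_k=\{2^k,\dots,2^{k+1}-1\}$. The *block game* is the game restricted to $\mathcal S=\operatorname{span}\{\mathbf 1_{I_0},\dots,\mathbf 1_{I_K}\}$, with gradients in $\mathcal G\cap\mathcal S$. Its value for the comparators $\mathcal W\cap\mathcal S$ is $V_T^{\rm block}(\mathcal W)$. We set
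$$\bar u=\sum_{k=0}^K u^*_{2^k}\mathbf 1_{I_k}.$$
Since $\bar u_i\le u^*_{\lceil i/2\rceil}$, we have $\bar u/2\preceq u$.

## 3 Minimax Regret as a Last-Passage Time

Given vectors $x_1,\dots,x_T$, put $z_{t,j}=(x_t)^*_{2^j}$ and define
$$L_k=\max_{0=t_{K+1}\le t_K\le\dots\le t_k=T}\ \sum_{j=k}^K\Big(\sum_{t_{j+1}<t\le t_j}z_{t,j}^2\Big)^{1/2}.$$
Think of a tournament that has $2^j$ contestants during the rounds $(t_{j+1},t_j]$. Each contestant can receive noise of size $z_{t,j}$, so the winners of that stage gain about its standard deviation. Thus $L_k$ is the height to which $2^k$ finalists can be raised. Our main quantity is
$$\mathcal L_T(u)=\max_{x_1,\dots,x_T\in\mathcal Q}\ \sum_{k=0}^K2^k\,u^*_{2^k}\,L_k. \tag{1}$$
A constant sequence $x$ has $L_k\ge\sqrt T x^*_{2^k}$, and $\langle u,x\rangle\le3\sum_k2^ku^*_{2^k}x^*_{2^k}$. Therefore
$$\sqrt T\|u\|\le\sqrt T\|u\|_{\mathcal Q}\le3\mathcal L_T(u). \tag{2}$$
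Let $T_0=(K+1)^4$ if $\mathcal G$ is quadratically convex, and $T_0=(576\,n(K+1))^2$ otherwise.

**Theorem 1.** *Let $T\ge T_0$, and let $R$ be symmetric and convex. If $R$ is achievable, then*

1. *$R(u)\ge\mathcal L_T(u)/192$ for all $u$, and*
2. *the restriction of $R$ to $\mathcal S$ is achievable in the block game.*

*Conversely, these two conditions imply that $CR$ is achievable. In particular, for every symmetric convex body $\mathcal W$ and every $u$,*
$$V_T(\mathcal W)=\Theta\Big(\max_{v\in\mathcal W}\mathcal L_T(v)+V_T^{\rm block}(\mathcal W)\Big).$$
*Moreover, $V_T(\{v:v\preceq u\})=\Theta(\mathcal L_T(u))$. All constants are universal.*

The theorem rests on the following two results. Proofs not given in the text are in the Appendix.

**Theorem 2.** *For every algorithm, $T$ and $u$, there are gradients in $\mathcal G$ and a signed permutation $u'$ of $u$ with*
$$\operatorname{Regret}(u')\ge\tfrac1{96}\mathcal L_T(u)-n(K+1)\|u\| .$$
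*If $\mathcal G$ is quadratically convex, the last term can be dropped.*

**Theorem 3.** *Any algorithm $\mathcal A$ for the block game can be turned into an algorithm for the full game such that, for all $T$ and $u$,*
$$\operatorname{Regret}(u)\le224\operatorname{Regret}_{\mathcal A}(\bar u/2)+C\mathcal L_T(u)+C(K+1)^2\|u\| .$$
*The reduction uses only the numbers $\|\mathbf 1_{I_k}\|$. A round takes one step of $\mathcal A$, $K+1$ one-dimensional convex minimizations, and $\mathcal O(n\log n)$ further operations.*

*Proof of Theorem 1.* Condition 1 follows from Theorem 2 and (2). Condition 2 follows by projecting the plays onto $\mathcal S$. For the converse, apply Theorem 3, using $R(\bar u/2)\le R(u)$ and $(K+1)^2\|u\|\le3\mathcal L_T(u)$. To evaluate $V_T(\mathcal W)$, take $R$ constant on $\mathcal W$ and infinite outside.

For the last claim, let $\mathcal A$ always play $\bar u/2$. Theorem 3 then bounds the regret against every signed permutation of $u$, hence against their convex hull, by $C\mathcal L_T(u)$. ∎

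### 3.1 The case of the tournament adversary

The formula (1) is often easy to evaluate. If $z_{t,j}=\beta_j$ throughout stage $j$, then Cauchy–Schwarz bounds the sum defining $L_k$ by $(T\sum_{j\ge k}\beta_j^2)^{1/2}$. For $T\ge2(K+1)$ this is attained up to a factor $\sqrt2$: divide $T/2$ rounds in proportion to $\beta_j^2$ and round up. We get the following closed forms.

- For the $\ell_1$ ball of comparators and *any* symmetric $\mathcal G$, the value is $\Theta\big((T\sum_j\beta_j^2)^{1/2}\big)$, where $\beta_j=\max_{x\in\mathcal Q}x^*_{2^j}$.
- Let $\mathcal G=\{g:g^2\preceq s^2\}$, where $s>0$ is nonincreasing and $\sum_{i\le m}s_i^2=\mathcal O(ms_m^2)$. Then
$$\mathcal L_T(u)=\Theta\Big(\sqrt T\sum_k2^ku^*_{2^k}\Big(\sum_{j\ge k}s_{2^j}^2\Big)^{1/2}\Big). \tag{3}$$

For the cube, (3) is $\Theta\big(\sqrt T\sum_iu_i^*\sqrt{\log(2n/i)}\big)$. For $s_i=1/\sqrt{\log(i+1)}$ and $u=e_1$, it is $\Theta(\sqrt{T\log\log n})$. For the Euclidean ball, (2), Theorem 2 and gradient descent give $\mathcal L_T(u)=\Theta(\|u\|_2\sqrt T)$.

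### 3.2 The case of the block adversary

The second adversary cannot be omitted. Take $s_i=i^{-1/4}$ in (3), and let $\mathcal W$ be the unit ball of $\|\cdot\|$. Then $\mathcal L_T(u)\le C\sqrt T\langle u^*,s\rangle\le C\sqrt T$ on $\mathcal W$. Now play $\sum_k\pm2^{-(k+1)/4}\mathbf 1_{I_k}$ with independent signs. The comparators $\pm\mathbf 1_{I_k}/\|\mathbf 1_{I_k}\|$ see $K+1$ independent random walks with steps at least $1/2$, so $V_T(\mathcal W)\ge c\sqrt{T\log(K+2)}$.

The block game is small enough for general-purpose methods. In dimension $d$, for sets lying between balls of radii $r_1$ and $r_2$, Gatmiry et al. (2024, Theorem 1) compute a regularizer with the optimal asymptotic rate, up to a constant, in oracle time $(dr_2/r_1)^{\mathcal O(d^2)}$. Here $d=K+1$ and, after scaling, $r_2/r_1\le\sqrt n$. With Theorem 3, the preprocessing time for symmetric games falls from $\exp(\mathcal O(n^2\log n))$ to $\exp(\mathcal O(\log^3n))$.

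## 4 Potential Functions and the Reduction to the Block Game

In this section we prove Theorem 3. Here $z_{t,j}$ and $L_k$ refer to the observed gradients $g_1,\dots,g_T$. Let
$$\delta_j=2^{-j}\|\mathbf 1_{I_j}\|,\qquad \sigma_i=\Big(\sum_t\big((g_t)_i^*\big)^2\Big)^{1/2}.$$
The number $\delta_j$ is the largest possible average of the top $2^j$ entries of a gradient. So it is nonincreasing in $j$, and $z_{t,j}\le\delta_j$. Also $\sigma\in\sqrt T\,\mathcal Q$.

**A ladder of thresholds.** The algorithm maintains an online substitute for the $L_j$. Put $y_{K+1}=y_{K+2}=0$ and $\Delta_j=y_j-y_{j+1}$. For $j=K,\dots,0$, set $y_j(0)=y_{j+1}(0)+2\delta_j$ and
$$y_j(t)=\max\Big\{y_{j+1}(t)+2\delta_j,\ \ y_j(t-1)+\frac{z_{t,j}^2}{\Delta_j(t-1)}\Big\}.$$
By downward induction on $j$,
$$\Delta_j\ge2\delta_j,\qquad \frac{z_{t,j}^2}{\Delta_j(t-1)}\le y_j(t)-y_j(t-1)\le\frac{\delta_j}2. \tag{4}$$

**Lemma 4.** $y_k(T)\le3L_k+2(K+1)\delta_k$.

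**An allowance for large entries.** Level $j$ of the ladder pays only for entries of size at most $z_{t,j}$. For the others, let $r_{t,i}$ be the rank of $|g_{t,i}|$ in $g_t$, with ties broken arbitrarily. Let $h_{t,i}=|\theta_{t-1,i}|+|g_{t,i}|$ and $\omega_k(r)=\min\{1,2^{k+1}/r\}^2$. Set $\rho_k(0)=0$ and, with $0/0=0$,
$$\rho_k(t)=\rho_k(t-1)+2^{-k}\sum_i\omega_k(r_{t,i})\frac{g_{t,i}^2}{h_{t,i}}\mathbf 1\{h_{t,i}\ge\rho_k(t-1)\}.$$

**The potentials.** Fix $k$. For a scale $H>0$ and $j=k,\dots,K+1$, define a window $[a_j,b_j]$ by
$$a_j=H(1+2^{k-j-1})+9y_j+3y_{j+1},\qquad b_j=H(1+2^{k-j})+9y_j+3y_{\max\{j-1,k\}},$$
with the ladder evaluated at time $t$. Let
$$\psi_j(x)=\frac1{b_j-a_j}\int_{a_j}^{b_j}(|x|-s)_+\,ds,\qquad \phi_t(x,H)=\frac12\sum_{j=k}^{K+1}8^{k-j}\psi_j(x),$$
$$\Phi_t=\min_{H\ge y_k(t)+\rho_k(t)}\Big\{2^kH+\sum_i\phi_t(\theta_{t,i},H)\Big\}.$$
The objective is convex in $H$. On round $t$, learner $k$ proposes the vector $p_{t,k}$ with entries $\partial_x\phi_{t-1}(\theta_{t-1,i},H)$, where $H$ attains $\Phi_{t-1}$. The windows are arranged so that the curvature of $\psi_j$ is paid for by the upward motion of window $j+1$. This gives the key lemma.

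**Lemma 5.** *We have $\|p_{t,k}\|_\infty\le1$ and $\|p_{t,k}\|_1\le2^k$, and $|p_{t,k,i}|$ is a nondecreasing function of $|\theta_{t-1,i}|$. Moreover,*
$$\tfrac1{14}\|\theta_T\|_{(2^k)}\le-\sum_t\langle p_{t,k},g_t\rangle+2^k\big(y_k(T)+23\rho_k(T)\big).$$

The error terms must be bounded jointly over the levels. Bounding each by its worst case would lose a factor $\sqrt{\log n}$, even in the Euclidean case.

**Lemma 6.** *Let $\gamma_k=2^{-k}\sum_{j\le k}(k-j+1)\|\sigma\|_{(2^j)}$. For every $u$,*
$$\sum_k2^ku^*_{2^k}\big(\rho_k(T)+\gamma_k\big)\le C\mathcal L_T(u)+16(K+1)\|u\|.$$

It remains to turn the rewards of the learners into a legal gradient for $\mathcal A$. The difficulty is that all of them may bet on the same few coordinates. We resolve it with the following known bound, obtained from the relative entropy regularizer.

**Lemma 7** (Orabona and Pál, 2018, Theorem 1). *For any prior $\pi$ on a finite set of experts, there is an algorithm whose regret to expert $k$, on arbitrary loss vectors $\ell_t$, is at most $(\log(1/\pi_k)+10)(\sum_t\|\ell_t\|_\infty^2)^{1/2}$.*

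*Proof of Theorem 3.* On round $t$, the *position* of coordinate $i$ is the rank of $|\theta_{t-1,i}|$. Write $p_{t,k}=\sum_{j\le k}q_{t,j,k}$. For $j<k$, the piece $q_{t,j,k}$ is the restriction to positions in $I_j$, and $q_{t,k,k}$ is the restriction to positions at least $2^k$. Then $\|q_{t,j,k}\|_\infty\le1$ and $\|q_{t,j,k}\|_1\le2^j$, so $|\langle q_{t,j,k},g_t\rangle|\le\|g_t\|_{(2^j)}$.

For each $j$, run Lemma 7 on the experts $q_{t,j,k}$, $k\ge j$, with prior proportional to $2^{-k}$. Call the resulting mixture $q_{t,j}$. By Minkowski's inequality,
$$\sum_t\langle q_{t,j}-q_{t,j,k},g_t\rangle\le11(k-j+1)\|\sigma\|_{(2^j)}. \tag{5}$$

Define a matrix $M_t$, known before $g_t$, by
$$M_tg=\sum_j2^{-j-1}\langle q_{t,j},g\rangle\mathbf 1_{I_j}.$$
Its absolute row sums are at most $1/2$. Consider a coordinate $i$ with position in $[2^l,2^{l+1})$. Then $|q_{t,j,i}|$ is zero for $j>l$ and at most $1$ for $j=l$. For $j<l$ it is at most $|p_{t,j,i}|\le2^{j-l}$, by Lemma 5. So the absolute column sums are at most $1$. Hence $M_t^\top$ preserves each set $\{\|v\|_\infty\le1,\|v\|_1\le m\}$, which gives $M_tg\preceq g$.

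When $\mathcal A$ proposes $\tilde w_t$, we play $w_t=224M_t^\top\tilde w_t$ and send it $\tilde g_t=M_tg_t\in\mathcal G\cap\mathcal S$. Our loss is $224$ times that of $\mathcal A$. With $\tilde\theta=-\sum_t\tilde g_t$, Lemma 5 and (5) give
$$\tfrac1{14}\|\theta_T\|_{(2^k)}\le2\sum_{i<2^{k+1}}\tilde\theta_i+2^k\big(y_k(T)+23\rho_k(T)+11\gamma_k\big).$$

Put $\nu_k=u^*_{2^k}-u^*_{2^{k+1}}$ for $k<K$, and $\nu_K=u^*_{2^K}$. Then $u_i^*\le\sum_k\nu_k\mathbf 1\{i\le2^{k+2}\}$, so
$$\langle u,\theta_T\rangle\le4\sum_k\nu_k\|\theta_T\|_{(2^k)}\le112\langle\bar u,\tilde\theta\rangle+56\sum_k2^ku^*_{2^k}\big(y_k(T)+23\rho_k(T)+11\gamma_k\big).$$
Add the player's loss, and apply Lemmas 4 and 6 together with $2^ku^*_{2^k}\delta_k\le\|u\|$.

After sorting $\theta_{t-1}$ and $g_t$, each level needs its minimization over $H$ and $\mathcal O(n)$ other operations. ∎

## 5 Optimal Bounds for Every Comparator

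In dimension $K+1$ we can afford a separate one-dimensional algorithm for each block.

**Theorem 8.** *Let $\epsilon>0$, $\lambda=\|u\|\sqrt T/\epsilon$ and $\Lambda=\log(e+(K+1)\lambda)$. For known $T$, an explicit algorithm guarantees, for all $u$,*
$$\operatorname{Regret}(u)\le\epsilon+C\Big(\mathcal L_T(u)+\|u\|_{\mathcal Q}\sqrt{T\Lambda}+\|u\|(K+1)(K+\Lambda)\Big).$$
*For unknown $T$, the same holds with $\lambda\log^2(T+1)$ in place of $\lambda$.*

The example of Section 3.2, with $\epsilon=\sqrt T$, shows that the factor $K+1$ inside $\Lambda$ cannot be removed in general. It is harmless once $\lambda$ exceeds $K+1$.

**Corollary 9.** *Let $\mathcal G$ be quadratically convex and $T\ge(K+1)^4$. For all $u$ with $K+2\le\lambda\le e^{\sqrt T}$, the known-$T$ algorithm has*
$$\operatorname{Regret}(u)\le C\big(\mathcal L_T(u)+\|u\|\sqrt{T\log\lambda}\big).$$
*For each such $u$, every algorithm that guarantees $\operatorname{Regret}(0)\le\epsilon$ can be forced to have regret at least $c\big(\mathcal L_T(u)+\|u\|\sqrt{T\log\lambda}\big)$ against a signed permutation of $u$.*

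*Proof.* We have $\Lambda\le C\log\lambda\le C\sqrt T$, $K+1\le T^{1/4}$ and $\epsilon\le\|u\|\sqrt T$. The upper bound now follows from Theorem 8.

For the lower bound, let $x\|u\|\sqrt T$ be the worst-case regret against signed permutations of $u$. By Theorem 2 it is at least $\mathcal L_T(u)/96$, so $x\ge1/288$ by (2).

For the logarithmic term we follow Streeter and McMahan (2012). Take $g\in\mathcal G$ with $\langle u,g\rangle=\|u\|$, and play $\pm g$ with independent signs whose sum is $S$. The player's reward has mean zero and is at least $-\epsilon+\|u\|(|S|-x\sqrt T)_+$. Hence $\Pr(|S|\ge(x+1)\sqrt T)\le1/\lambda$. The binomial estimate $\Pr(|S|\ge s\sqrt T)\ge e^{-Cs^2}$ holds for $1\le s\le\sqrt T$. It gives $(x+1)^2\ge c\min\{T,\log\lambda\}=c\log\lambda$. ∎

So, among symmetric guarantees and in this range of scales, there is no trade-off between sparse and dense comparators.

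## 6 The Price of the Normal Approximation

Let
$$\Gamma(\mathcal W)=\max_X\ \mathbb E\max_{u\in\mathcal W}\langle u,X\rangle,$$
where $X$ ranges over centered Gaussian vectors with covariance in $\operatorname{conv}\{gg^\top:g\in\mathcal G\}$. By the central limit theorem, an i.i.d. adversary forces regret $(\Gamma-o(1))\sqrt T$. Conversely, a random sign is dominated in convex order by $N(0,\pi/2)$ (McMahan and Orabona, 2014). So the unnormalized Rademacher complexity of any $T$ fixed gradients is at most $\sqrt{\pi/2}\,\Gamma\sqrt T$.

The ratio $V_T/(\Gamma\sqrt T)$ therefore measures what the adversary gains by adapting. It is bounded in Hilbert spaces, and we can now give its worst-case order over all symmetric games.

**Theorem 10.** *For all symmetric convex bodies $\mathcal W,\mathcal G\subset\mathbb R^n$, $n\ge16$, and all $T\ge(K+1)^4$,*
$$V_T(\mathcal W)\le C\log\log n\cdot\Gamma(\mathcal W)\sqrt T .$$
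*For infinitely many $n$, there are such bodies, with $\mathcal G$ quadratically convex, for which $V_T(\mathcal W)\ge c\log\log n\cdot\Gamma(\mathcal W)\sqrt T$ for all $T\ge(K+1)^4$.*

The example runs many tournaments with staggered finishing times. A Gaussian sees only a time average of the gradient profiles, and the Hardy–Littlewood maximal inequality shows that no average serves many tournaments well.

## A Proofs

### A.1 Proof of Theorem 2

Fix $x_1,\dots,x_T\in\mathcal Q$ attaining (1). Then $L_0\ge\dots\ge L_K\ge L_{K+1}:=0$.

*Bands.* Put $k_0=K+1$. Let $k_a$ be the largest $k<k_{a-1}$ with $L_k>2L_{k_{a-1}}$, for as long as one exists. Band $a$ consists of the levels $k_a,\dots,k_{a-1}-1$.

Take an optimal schedule for $L_{k_a}$. For $j$ in band $a$, let $J_j$ be the interval of rounds it assigns to level $j$, and let $v_j=(\sum_{t\in J_j}z_{t,j}^2)^{1/2}$. For levels in no band, let $J_j=\emptyset$. The levels $j\ge k_{a-1}$ contribute at most $L_{k_{a-1}}$ to the schedule, so
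$$\sum_{j\in\text{band }a}v_j\ge L_{k_a}/2 .$$

*Noise.* Let $\hat x_t=\frac12\sum_{j:t\in J_j}z_{t,j}\mathbf 1_{I_j}$. Then $\hat x_t\preceq x_t$, so $\hat x_t\in\mathcal Q$. Choose independent, finitely supported random vectors $\xi_t\in\mathcal G$ with $\mathbb E\xi_t^2=\hat x_t^2$, and give all their entries independent random signs. If $\mathcal G=\mathcal Q$, take $|\xi_t|=\hat x_t$ and put $\delta=0$. Otherwise put $\delta=\|e_1\|$, which bounds every entry.

Let $S=\sum_t\xi_t$. For $i\in I_j$, we have $\mathbb ES_i^2=V:=v_j^2/4$ and $\mathbb ES_i^4\le3V^2+\delta^2V$. If $\sqrt V>\delta$, Hölder's inequality gives $\mathbb E|S_i|\ge V^{3/2}(\mathbb ES_i^4)^{-1/2}\ge\sqrt V/2$. So in all cases $\mathbb E|S_i|\ge v_j/4-\delta$.

*Tournaments.* Regard the indices in $I_j$ as seats. At the largest level of a band, seat $i$ is held by coordinate $i$ and has score $Z_i=S_i$. At each other level of the band, seat $i$ goes to the holder of whichever of the seats $2i,2i+1$ has the larger score, and
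$$Z_i=\max\{Z_{2i},Z_{2i+1}\}+S_i .$$
On round $t$, the adversary adds $\xi_{t,i}$ to the coordinate of $\theta$ holding seat $i$. At most one level of each band is in play, and its holders were decided on earlier rounds. So $g_t$ is a predictable permutation of $-\xi_t$. It lies in $\mathcal G$, and the player's expected loss is zero.

The law of $S$ is invariant under changing the sign of one entry. Hence $\mathbb E|Z_{2i}-Z_{2i+1}|\ge\mathbb E|S_{2i}|$ and $\mathbb E|Z_i|\ge\mathbb E|S_i|$. The first inequality gives
$$\mathbb EZ_i\ge\tfrac12(\mathbb EZ_{2i}+\mathbb EZ_{2i+1})+\tfrac12\mathbb E|S_{2i}| .$$
For a finalist $i\in I_{k_a}$, iterate this through the band. Combine the result with the second inequality, using weights $2/3$ and $1/3$:
$$\mathbb E|Z_i|\ge\tfrac13\sum_{j\in\text{band }a}(v_j/4-\delta)\ge L_{k_a}/24-(K+1)\delta .$$

*The comparator.* The finalists' scores are distinct coordinates of $\theta_T$. List them from the last band to the first, followed by all other coordinates. Place $u_1^*,u_2^*,\dots$ in this order, with signs matching $\theta_T$, to obtain $u'$.

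Suppose $L_k>0$, and let $a$ be the last band with $k_a\ge k$. Then $L_k\le2L_{k_a}$, and band $a$ has at least $2^k$ finalists. So each of the first $2^k$ listed scores has expected magnitude at least $L_k/48-(K+1)\delta$. Use this for the ranks in $(2^{k-1},2^k]$ to get
$$\mathbb E\langle u',\theta_T\rangle\ge\tfrac1{96}\sum_k2^ku^*_{2^k}L_k-(K+1)\delta\|u\|_1 .$$
Since $\delta\|u\|_1\le n\|u\|$, some realization has the claimed regret. ∎

### A.2 Proof of Lemma 4

Fix $j$ and $T$. Let $v(s)=(\sum_{s<t\le T}z_{t,j}^2)^{1/2}$ and $M=\max_{0\le s\le T}\{y_{j+1}(s)+3v(s)\}$. We show by induction on $s$ that
$$y_j(s)\le M-2v(s)+2\delta_j .$$
This is clear when $y_j(s)=y_{j+1}(s)+2\delta_j$, which includes $s=0$. Otherwise $y_j$ grows by $z_{s,j}^2/\Delta_j(s-1)$, and there are two cases.

- If $\Delta_j(s-1)\ge v(s-1)$, the growth is at most $2(v(s-1)-v(s))$, and the induction hypothesis applies.
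- If not, then $y_j(s-1)<y_{j+1}(s-1)+v(s-1)\le M-2v(s)$, and the growth is at most $\delta_j/2$.

Thus $y_j(T)\le M+2\delta_j$. Let $L_j(s)$ be the last-passage time of the first $s$ rounds. Then $L_j(T)=\max_s\{L_{j+1}(s)+v(s)\}$. Downward induction on $j$, over all horizons, gives $y_k(T)\le3L_k+2\sum_{j\ge k}\delta_j$. ∎

### A.3 Proof of Lemma 5

Write $\psi_j(x)=\mathbb E(|x|-\zeta)_+$, where $\zeta=(1-U)a_j+Ub_j$ and $U$ is uniform on $[0,1]$. Then $|\psi_j'(x)|=\Pr(\zeta<|x|)$, which gives the monotonicity and $\|p_{t,k}\|_\infty\le1$. Also $\psi_j$ is nonincreasing in $H$ and in the ladder.

Since $\partial\zeta/\partial H\ge1$, we have $-\partial_H\phi_{t-1}\ge|\partial_x\phi_{t-1}|$. The derivative of the objective is nonnegative at the minimizer, so $\|p_{t,k}\|_1\le2^k$.

Fix a round $t$, and let $H$ attain $\Phi_{t-1}$. Windows, gaps and the $\psi_j$ refer to time $t-1$. A superscript $+$ refers to time $t$ with the same $H$. As $H\ge y_k$, all windows lie in $[H,14H]$. They have width at least $2^{k-j-1}H$, and for $j\le K$,
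$$b_j-a_j\ge3\Delta_j,\qquad a_j-b_{j+1}=6\Delta_j .$$

Fix a coordinate, and write $x=\theta_{t-1,i}$, $g=g_{t,i}$ and $x'=x-g$. Let
$$D_j=\psi_j(x')-\psi_j(x)+g\psi_j'(x),\qquad E_j=\psi_j(x')-\psi_j^+(x')\ge0 .$$
Then
$$\phi_t(x',H)-\phi_{t-1}(x,H)+g\,p_{t,k,i}=\tfrac12\sum_j8^{k-j}(D_j-E_j). \tag{6}$$
We have $D_j\le\min\{g^2/(2(b_j-a_j)),\,2|g|\}$. Moreover $D_j=0$ unless the segment from $x$ to $x'$ meets $\pm[a_j,b_j]$. Consider a level with $D_j>0$.

*Case 1: $j\le K$ and $|g|\le z_{t,j}$.* By (4), $|x'|\ge a_j-\delta_j\ge b_{j+1}+11\delta_j$, while $b_{j+1}^+\le b_{j+1}+6\delta_j$. So $|x'|$ lies above both the old and the new window $j+1$. Therefore $E_{j+1}$ equals the rise of the midpoint of that window, and (4) gives
$$E_{j+1}\ge\frac{3z_{t,j}^2}{2\Delta_j}\ge8\cdot\frac{z_{t,j}^2}{6\Delta_j}\ge8D_j .$$
Thus the term with $E_{j+1}$ cancels the term with $D_j$ in (6).

*Case 2: otherwise.* Then $r_{t,i}<2^{j+1}$, so $4^{k-j}\le\omega_k(r_{t,i})$. The segment meets a window, so
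$$\rho_k(t-1)\le H\le h_{t,i}\le16\max\{H,|g|\}.$$
Hence $D_j\le2^{j-k+1}g^2/\max\{H,|g|\}\le2^{j-k+5}g^2/h_{t,i}$. Summing a geometric series, these levels contribute at most
$$22\,\omega_k(r_{t,i})\frac{g^2}{h_{t,i}}\mathbf 1\{h_{t,i}\ge\rho_k(t-1)\}$$
to (6).

Now sum over the coordinates. To bound $\Phi_t$, raise $H$ by the increase of $y_k+\rho_k$. This is feasible and does not increase $\phi_t$. We obtain
$$\Phi_t-\Phi_{t-1}\le-\langle p_{t,k},g_t\rangle+2^k\big(y_k(t)-y_k(t-1)\big)+23\cdot2^k\big(\rho_k(t)-\rho_k(t-1)\big).$$
Telescope, using $\Phi_0=2^ky_k(0)$. Finally, for feasible $H$ we have $\phi_T(x,H)\ge\frac12(|x|-14H)_+$. So at the minimizer
$$14\,\Phi_T\ge2^k\cdot14H+\sum_i(|\theta_{T,i}|-14H)_+\ge\|\theta_T\|_{(2^k)}. \qquad∎$$

### A.4 Proof of Lemma 6

Let $\Sigma(m)=\sum_{i\le m}\sigma_i^2$. Suppose nonnegative numbers $f_0,\dots,f_K$ satisfy
$$\sum_{k\le l}2^kf_k^2\le A\,\Sigma(2^l)\qquad\text{for all }l\le K. \tag{7}$$
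Put $x=\sum_kf_k\mathbf 1_{I_k}$. Since $\Sigma(m)/m$ is nonincreasing,
$$\|x^2\|_{(m)}\le\sum_{2^k\le m}2^kf_k^2+m\max_{2^k>m}f_k^2\le2A\,\Sigma(m).$$
So $x/\sqrt{2AT}\in\mathcal Q$. Use this constant sequence in (1). Since $x^*_{2^k}\ge f_k$, we get
$$\sum_k2^ku^*_{2^k}f_k\le\sqrt{2A}\,\mathcal L_T(u).$$
It therefore suffices to verify (7) for $\gamma_k$ and for $\rho_k\mathbf 1\{\rho_k>16\delta_k\}$, where $\rho_k=\rho_k(T)$. The remaining $\rho_k$ contribute at most $16(K+1)\|u\|$.

*The sequence $\gamma_k$.* Let $\alpha_i$ be the Euclidean norm of $\sigma$ on the indices in $(2^{i-1},2^i]$. Then $\|\sigma\|_{(2^j)}\le\sum_{i\le j}2^{i/2}\alpha_i$, so
$$2^{k/2}\gamma_k\le\sum_{i\le k}(k-i+1)^22^{-(k-i)/2}\alpha_i .$$
The kernel is summable, so Young's inequality gives (7).

*The sequence $\rho_k$.* Every nonincreasing nonnegative sequence $v$ satisfies
$$\sum_r\omega_k(r)v_r\le4\sum_{r\le2^k}v_r. \tag{8}$$
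Since $g_{t,i}^2/h_{t,i}\le|g_{t,i}|$, one round adds at most $4\delta_k$ to $\rho_k$. Fix $l$, and let
$$S(\tau)=\sum_{t,i}\omega_l(r_{t,i})\frac{g_{t,i}^2}{h_{t,i}}\mathbf 1\{h_{t,i}\ge\tau\}.$$

For $k\le l$ with $\rho_k>16\delta_k$, let $\tau$ be the power of two in $(\rho_k/4,\rho_k/2]$. When $\rho_k(t)$ first reaches $\tau$, it is at most $3\rho_k/4$. The later rounds add at least $\rho_k/4\ge\tau/2$, and at most $2^{-k}S(\tau)$. Hence $2^k\le2S(\tau)/\tau$.

The levels sharing a given $\tau$ therefore satisfy $\sum2^k\le4S(\tau)/\tau$, and so $\sum2^k\rho_k^2\le64\,\tau S(\tau)$. The powers of two that are at most $h$ sum to at most $2h$. Summing over $\tau$ and using (8) gives (7) with $A=512$. ∎

### A.5 Proof of Theorem 8

We use a mixture of constant betting fractions, in the manner of Koolen and van Erven (2015). Consider scalar gradients $c_t\in[-1,1]$, with $\theta=-\sum_tc_t$ and $V=\sum_tc_t^2$. A bettor with capital $\epsilon'$ who stakes the fraction $\eta\le1/2$ ends with at least $\epsilon'e^{\eta\theta-\eta^2V}$. If it sits out the first $1/\eta$ rounds, it still ends with $W\ge\epsilon'e^{\eta\theta-1-\eta^2V}$. Maximizing over $\theta$ gives, for $v>0$,
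$$v\theta-W\le v\Big(\eta V+\frac1\eta\log\frac v{\eta\epsilon'}\Big).$$

Add the plays of bettors with fractions $\pm2^{-a}$ and total capital at most $\epsilon_0$. Let $2\sqrt T\le2^A<4\sqrt T$.

- If $T$ is known, use $1\le a\le A$ with capitals $\epsilon_02^{a-A-2}$.
- If not, use all $a\ge1$ with capitals $\epsilon_0/(2a(a+1))$. Only $\mathcal O(\log t)$ bettors are active at time $t$.

For $a\le A$, we have $1/(\eta\epsilon')\le16\sqrt T/\epsilon_0$ in the first case. In the second there is an extra factor $\mathcal O(\log^2(T+1))$. Let $\ell\ge1$ bound the logarithm above for all $a\le A$, and choose $\eta$ within a factor two of $\min\{1/2,\sqrt{\ell/V}\}$. All wealths are nonnegative, so the regret against any $v$ is at most $\epsilon_0+C|v|(\sqrt{V\ell}+\ell)$.

Let $\mathcal A$ run one copy along each direction $\mathbf 1_{I_k}/\|\mathbf 1_{I_k}\|$, with $\epsilon_0=\epsilon/(224(K+1))$. The coefficients of $\bar u/2$ in this basis are at most $\|u\|$, so we may take $\ell=C\Lambda$. Since the $\tilde g_t$ are constant on blocks,
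$$\operatorname{Regret}_{\mathcal A}(\bar u/2)\le\frac\epsilon{224}+C\sqrt\Lambda\sum_i\bar u_i\Big(\sum_t\tilde g_{t,i}^2\Big)^{1/2}+C(K+1)\|u\|\Lambda .$$
The sum over $i$ is at most $2\sqrt T\|u\|_{\mathcal Q}$. Theorem 3 completes the proof. ∎

### A.6 Proof of Theorem 10

**Upper bound.** Apply Theorem 8 with $\epsilon=\sqrt T\max_{\mathcal W}\|u\|$. This gives
$$V_T(\mathcal W)\le C\max_{u\in\mathcal W}\Big(\mathcal L_T(u)+\|u\|_{\mathcal Q}\sqrt{T\log(K+2)}\Big).$$
For $s\in\mathcal Q$, averaging over signs shows that $X\sim N(0,\operatorname{diag}(s^2))$ is admissible in $\Gamma$. Hence $\|u\|_{\mathcal Q}\le\sqrt{\pi/2}\,\Gamma$ on $\mathcal W$.

Given $x_1,\dots,x_T\in\mathcal Q$, take $s\ge0$ with $s^2=\frac1T\sum_t(x_t^*)^2$. Group the levels $j\ge k$ by the value of $\lfloor\log_2(j-k+1)\rfloor$. Cauchy–Schwarz within each group gives
$$L_k\le\big(1+\log_2(K+1)\big)\sqrt T\,\max_{j\ge k}\sqrt{j-k+1}\;s_{2^j}.$$
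We use the standard fact that, for $i\le\lceil N/2\rceil$, the $i$-th largest magnitude among $N$ independent standard normals has mean at least $c\sqrt{\log(2N/i)}$. Taking $N=2^j$ shows that the maximum above is at most $C\,\mathbb EX^*_{\lceil2^{k-1}\rceil}$. Since $u_i^*\,\mathbb EX_i^*$ is nonincreasing in $i$,
$$\sum_k2^ku^*_{2^k}\,\mathbb EX^*_{\lceil2^{k-1}\rceil}\le C\sum_iu_i^*\,\mathbb EX_i^*\le C\Gamma .$$
Thus $\mathcal L_T(u)\le C\log(K+2)\,\Gamma\sqrt T$ on $\mathcal W$.

**The example.** Let $D\ge2$, $K=9D^2$ and $n=2^{K+1}-1$. For $a\in[D]$, put $m_a=2^{8Da}$ and $h_a=m_a^{-1/4}$. Define $x_0,\dots,x_{D-1}\ge0$ and $u$ by
$$x_t^2=\sum_{a>t}\frac{h_a^2}{(a-t)^2}\mathbf 1_{[m_a2^{a-t}]},\qquad u=\sum_a\frac{\mathbf 1_{[m_a]}}{m_ah_a}.$$
Let $\mathcal W=\{v:v\preceq u\}$. Let $\mathcal G$ consist of all $g$ with $g^2\preceq\sum_t\mu_tx_t^2$ for some probability vector $\mu$. As the $x_t$ are sorted, $\mathcal G$ is a quadratically convex symmetric body.

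*The adaptive value.* Repeat each $x_t$ for $\lfloor T/D\rfloor$ rounds, in order. For $2^k=m_a$, assign the rounds of $x_{a-d}$ to level $k+d$, for $d=a,\dots,1$. This gives
$$L_k\ge\sqrt{\lfloor T/D\rfloor}\,h_a\sum_{d\le a}\frac1d .$$
Also $2^ku^*_{2^k}\ge1/h_a$. Summing over $a$ and applying Theorem 2 gives $V_T(\mathcal W)\ge c\sqrt{TD}\log D$. Since $\log D=\Theta(\log\log n)$, it remains to prove $\Gamma\le C\sqrt D$.

*The Gaussian value.* Let $X$ be admissible. Its vector of variances satisfies $v\preceq s:=\sum_t\mu_tx_t^2$ for some $\mu$. For $\tau>0$, the function $F(y)=ye^{-\tau^2/(2y)}$ is convex and increasing, and $\mathbb E(|X_i|-\tau)_+\le F(v_i)/\tau$. So, whatever the correlations,
$$\mathbb E\|X\|_{(m)}\le m\tau+\frac1\tau\sum_iF(s_i). \tag{9}$$
Fix $a$, set $\mu_t=0$ for $t<0$, and let
$$\kappa_a=\frac1D+\max_{d\ge1}\frac1d\sum_{a-d\le t<a}\mu_t,\qquad \tau^2=10h_a^2\kappa_a .$$
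Write $s=\sum_bs^{(b)}$, where $s^{(b)}=h_b^2\sum_{d=1}^b\mu_{b-d}\,d^{-2}\mathbf 1_{[m_b2^d]}$. There are three kinds of terms.

- Those with $b<a$ are supported in $[m_a]$. Their total mass is at most $D2^{-3D}m_ah_a^2\le m_ah_a^2\kappa_a$.
- Those with $b>a$ add at most $D2^{-4D}h_a^2\le h_a^2\kappa_a/(K+1)$ to each entry.
- A dyadic decomposition gives $\sum_{d'\ge d}\mu_{a-d'}/d'^2\le4\kappa_a/d$. So every entry of $s^{(a)}$ is at most $4h_a^2\kappa_a$, and those with $i>m_a2^{d-1}$ are at most $4h_a^2\kappa_a/d$.

It follows that $\sum_{i\le m_a}s_i\le m_a\tau^2$, and that $s_i\le\tau^2/(2d)$ for $m_a2^{d-1}<i\le m_a2^d$. Hence
$$\sum_iF(s_i)\le m_a\tau^2\Big(1+\tfrac14\sum_{d\ge1}(2/e)^d\Big)\le2m_a\tau^2 .$$
By (9), $\mathbb E\|X\|_{(m_a)}\le3m_a\tau$, and so
$$\mathbb E\max_{w\in\mathcal W}\langle w,X\rangle=\sum_a\frac{\mathbb E\|X\|_{(m_a)}}{m_ah_a}\le C\sum_a\sqrt{\kappa_a}.$$
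By the weak-type Hardy–Littlewood inequality on the integers, the $i$-th largest of the $\kappa_a$ is at most $1/D+C/i$. Therefore $\sum_a\sqrt{\kappa_a}\le C\sqrt D$. ∎
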